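# How Many Vehicles Is Charge Awareness Worth? Sharp Bounds for a Fluid Robotaxi Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single-depot fluid model of Afèche, Benjaafar and Zhao, where each task uses one of $K$ battery levels, a robotaxi fleet that ignores its state of charge can forfeit all of its profit. We ask how many vehicles such a fleet needs to carry the same passengers as a charge-aware fleet. When travel times and costs are symmetric, the worst-case answer is exactly twice as many. Every charge-aware plan can be replaced by a *blind* plan, which reacts only to an empty battery, with at most twice the fleet and twice the driving cost. Without symmetry, the factor is at most $2+1/(K-1)$. In symmetric networks, a blind fleet therefore retains a share $1-1/(2m)$ of the optimal profit whenever the operating margin $m$ exceeds one half. This share is sharp, and at any margin below one half the loss can be total. The fleet factor remains two if only dispatch, or only depot returns, may depend on the charge. Finally, it is NP-hard to approximate the best blind profit within any constant factor below two, even at margins close to one.

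## 1. Introduction

An electric robotaxi fleet must decide which passengers to serve, where to move empty vehicles, and when to return them to the depot (RTD). Afèche, Benjaafar and Zhao (2026), henceforth ABZ, study these decisions in a fluid model that tracks the state of charge (SoC). They show that the optimal decisions have threshold structures. They also compare the optimum with a charge-oblivious benchmark. In a stylized network the ratio of profits is unbounded. In their Manhattan case study the reported gains are about 10% at peak hours and 30% off peak.

An unbounded profit ratio leaves the size of the operational loss undetermined. Profit is a difference, so a modest increase in mileage can erase it. To an operator who must meet a service commitment, the relevant quantity is the number of vehicles that ignoring the battery would add.

This paper addresses three questions. First, does a fixed multiple of the fleet compensate for ignoring the SoC in every network? Second, does partial charge awareness reduce that multiple? Third, can a good charge-independent policy be computed efficiently?

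### 1.1. Main Results and Contributions

**A universal bound.** In the base model of ABZ with symmetric travel times and costs, twice the fleet and twice the driving cost suffice to reproduce any service rates without reading the battery (Theorem 1). For asymmetric networks the factor is at most $2+1/(K-1)$. This gives a profit guarantee in terms of the operating margin (Corollary 1).

**Sharpness and partial charge awareness.** The symmetric fleet bound and profit guarantee are sharp with three locations. They remain sharp if service and repositioning use the SoC freely and only early RTD is forbidden (Theorem 2). Conversely, the fleet factor is still two if RTD uses the SoC freely but service and repositioning do not (Theorem 3). Neither control improves the worst-case fleet size without the other.

**Computational limits.** On symmetric instances with margin near one, our construction earns nearly half of the charge-aware optimum. Unless P = NP, no efficient algorithm guarantees a larger constant share even of the best *blind* profit (Theorem 4). Without a margin condition, it is NP-hard to decide whether the benchmark of ABZ earns anything (Proposition 1).

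### 1.2. Related Work

Our results draw on three streams of work.

**Fleet control.** Braverman et al. (2019) justify fluid models of empty-car routing, and Varma et al. (2023) study fleet and charger requirements for electric ride-hailing. The closest paper is ABZ, whose model and benchmarks we use. They prove unbounded profit gaps for three restricted policy classes, but give no guarantee for those classes in general networks.

**Capacitated routing.** Theorem 1 adapts tour partitioning and its radial lower bound, due to Haimovich and Rinnooy Kan (1985). Bertsimas (1992) studies cyclic policies under stochastic demand. Bertazzi and Secomandi (2020) analyze the worst-case benefit of preventive restocking, the routing counterpart of early RTD. In those models a vehicle follows a route through its customers. Here passengers move it at random, and a blind vehicle knows only its current location. This lack of memory drives Theorems 3 and 4.

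**Restricted Markov policies.** A blind policy is a stationary policy in a finite-horizon decision process. Mundhenk et al. (2000) and Lusena et al. (2001) study the complexity of such problems for general processes. Our hardness result holds in a metric network, where a matching approximation exists. It uses the independent-set gap of Håstad (1999) and Zuckerman (2007), and the combination of small cliques with Ramsey's theorem that Chekuri and Khanna (2004) used for packing problems.

## 2. Model and Problem Formulation

### 2.1. Model Primitives

There is a finite set $\mathcal N$ of locations, a depot $D$, and a fleet of size $S$.

**Demand and travel.** Requests arise at $i$ at rate $\lambda_i\ge0$ and go to $j$ with probability $p_{ij}$. The matrix $p$ is irreducible and has a positive diagonal. A move from $i$ to $j$ takes time $t_{ij}>0$. It earns net revenue $r_{ij}\ge0$ with a passenger and costs $c_{ij}>0$ without one. Both $t$ and $c$ obey the strict triangle inequality on distinct points of $\mathcal N\cup\{D\}$. An instance is *symmetric* if $t_{ij}=t_{ji}$ and $c_{ij}=c_{ji}$ for all $i,j$; this places no condition on demand.

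**Battery.** A *task* is a served trip or an empty move between locations. An empty move from $i$ to $i$ represents idling. Each task uses one battery level. Vehicles leave the depot at level $K\ge2$ and reach their first location at level $L=K-1$. A vehicle that returns at level $k$ charges for time $\psi_1+\psi_2(K-k)$, where $\psi_1>0$ and $\psi_2\ge0$.

### 2.2. Problem Formulation

A *plan* $x$ consists of nonnegative service rates $f_{ik}$, empty-move rates $w_{ijk}$, RTD rates $s_{ik}$, and launch rates $y_i$, where $0\le k\le L$ and $f_{i0}=w_{ij0}=0$. It satisfies

$$
f_{ik}+\sum_j w_{ijk}+s_{ik}=
\begin{cases}\sum_j\,(f_{j,k+1}p_{ji}+w_{ji,k+1}),&k<L,\\ y_i,&k=L,\end{cases}
\qquad F_i:=\sum_k f_{ik}\le\lambda_i. \tag{1}
$$

For $d\in\{t,c\}$, let

$$
d(x)=\sum_{i,j,k}(f_{ik}p_{ij}+w_{ijk})\,d_{ij}+\sum_i y_i d_{Di}+\sum_{i,k}s_{ik}d_{iD}.
$$

The plan keeps $Q(x)=\sum_{i,k}s_{ik}(\psi_1+\psi_2(K-k))$ vehicles charging and needs a fleet of size $T(x)=t(x)+Q(x)$. Its *driving cost* $c(x)$ includes loaded trips. Accordingly, we call $r_{ij}+c_{ij}$ the *fare* and $R(x)=\sum_{i,j}F_ip_{ij}(r_{ij}+c_{ij})$ the gross revenue. The linear program of ABZ is then

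$$
V^\star=\max\{R(x)-c(x):\ T(x)\le S\}.
$$

When $V^\star>0$, the *margin* of an optimal plan $x$ is $m=V^\star/R(x)$.

**Definition 1.** A plan has

- **(R1)** *no early RTD* if $s_{ik}=0$ for all $k\ge1$;
- **(R2)** *oblivious repositioning* if, for each $i$, the vectors $(w_{ijk})_j$ for $k\ge1$ are multiples of one probability vector;
- **(R3)** *blind dispatch* if the same holds for the vectors $(f_{ik},(w_{ijk})_j)$.

A plan is *blind* if it satisfies (R1) and (R3).

ABZ write $V^o$ for the optimal profit under (R1) and (R2), and $V_1^o$ for that under (R1) alone. Both benchmarks let a vehicle decline passengers according to its SoC. A blind plan cannot do even that, so its optimal profit $V^b$ satisfies

$$V^b\le V^o\le V^o_1\le V^\star .$$

Blind plans are also feasible for their remaining benchmark $V_2^o$, which permits early RTD in SoC-independent proportions.

**Definition 2.** The *fleet multiplier* of a nonzero plan $x$ for a class of plans is the infimum of $T(x')/T(x)$ over plans $x'$ in the class with the same service rates $(F_i)$ as $x$.

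## 3. The Value of Charge Awareness

In this section we bound the fleet multiplier and then show that the bound is sharp. All proofs are in the Appendix.

### 3.1. A Universal Bound

**Theorem 1.** *Let $\alpha=2$ if the instance is symmetric, and $\alpha=2+1/(K-1)$ otherwise. For every plan $x$ there is a blind plan $x'$ with the same service rates such that*

$$
T(x')\le\alpha\,T(x),\qquad c(x')\le\alpha\,c(x),\qquad Q(x')\le\tfrac{K}{K-1}\,Q(x).
$$

*It can be computed in time polynomial in $K$ and the sizes of the instance and of $x$.*

The construction replaces depot visits by direct empty moves, which turns $x$ into a circulation. It then spreads this circulation evenly over the battery levels. A vehicle that runs out of charge is replaced at the same location. The replacement needs a round trip to the depot, but every charging cycle of $x$ through that location was at least as long.

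Scaling $x'$ by $1/\alpha$ fits it into the original fleet.

**Corollary 1.** *Suppose $V^\star>0$ and some optimal plan has margin $m$. Then*

$$
\frac{V^o}{V^\star}\ \ge\ \frac{V^b}{V^\star}\ \ge\ \Big(1-\frac{1-1/\alpha}{m}\Big)^+ .
$$

*For symmetric instances the right side is $(1-\frac1{2m})^+$.*

Large profit gaps thus require driving costs to absorb much of the fare revenue. At an 80% margin in a symmetric network, $V^\star/V^o\le8/3$, whatever the demand pattern, depot position, or idling times.

### 3.2. Partial Charge Awareness

We first let service and repositioning depend on the SoC, while forbidding early RTD.

**Theorem 2.** *Let $\varepsilon>0$.*

*(i) For each $m\in(0,1)$ there is a symmetric three-location instance with $V^\star>0$ in which every optimal plan has margin within $\varepsilon$ of $m$ and fleet multiplier at least $2-\varepsilon$ for the class (R1). In this instance*

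$$V_1^o/V^\star\le\big(1-\tfrac1{2m}\big)^++\varepsilon,$$

*and $V_1^o=0$ if $m<1/2$.*

*(ii) For each fixed $K\ge3$ there is an asymmetric instance with a plan whose fleet multiplier for (R1) is at least $2-\varepsilon$.*

In part (i), vehicles work in a remote district where a passenger occasionally travels toward the depot. A charge-aware vehicle looks for such a passenger near the end of its battery and then recharges. Without early RTD, this works only if the passenger appears at the very last level. Spending a battery in the district and carrying a passenger out of it then take two round trips instead of one.

We next reverse the roles of the two controls.

**Theorem 3.** *For every $\varepsilon>0$ there is a symmetric instance with a plan whose fleet multiplier for the class (R3) is at least $2-\varepsilon$. In this class, RTD may depend arbitrarily on location and SoC.*

Here the instance is a long corridor with passengers traveling both ways. A charge-aware fleet gives outbound trips to full vehicles and inbound trips to depleted ones. Passenger traffic thereby delivers energy to the far end. Blind dispatch mixes the two groups at every stop, so energy diffuses along the corridor as heat does along a rod. Almost all of it must be delivered by additional empty driving.

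Together with Theorem 1, these results show that the supremum of the fleet multiplier over symmetric instances is exactly 2 for four classes: blind plans, the charge-oblivious plans of ABZ, (R1) alone, and (R3) alone.

## 4. The Complexity of Ignoring the Battery

The plan in Theorem 1 may be far from the best blind plan. The next result shows that this is unavoidable for efficient algorithms. We take $K$ to be written in unary, so that $V^\star$ is computable in polynomial time.

**Theorem 4.** *Fix $\varepsilon\in(0,1/4)$. It is NP-hard to distinguish $V^b\ge1-\varepsilon$ from $V^b\le\frac12+\varepsilon$. This holds for symmetric instances in which $1-\varepsilon\le V^\star\le1$ and every optimal plan has margin at least $1-\varepsilon$.*

On these instances Corollary 1 guarantees a share tending to $1/2$ as $\varepsilon\to0$, so the two bounds match. The reason for the hardness is that a blind vehicle can sometimes use its location as a clock. To do so, it must select trips whose possible destinations overlap very little, and selecting them is a packing problem.

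For the benchmark of ABZ, no multiplicative approximation is possible without a margin condition, unless P = NP.

**Proposition 1.** *On general, possibly asymmetric, instances with $K=7$, deciding whether $V^o>0$ is NP-hard.*

## 5. Extensions

### 5.1. Larger Batteries

A blind fleet can substitute range for vehicles.

**Proposition 2.** *In a symmetric instance, give the blind fleet $K'\ge2$ levels instead of $K$. The bounds on $T$ and $c$ in Theorem 1 then hold with $\alpha=1+(K-1)/(K'-1)$. For each integer $M\ge1$, the resulting factor $1+1/M$ is best possible over instances with $K'-1=M(K-1)$, even for the class (R1).*

### 5.2. Duration-Dependent Consumption

In Appendix A of ABZ, a task or launch from $i$ to $j$ uses $e_{ij}=\mathcal E(t_{ij})\in\mathbb Z_{\ge1}$ levels, where $\mathcal E$ is nonnegative, nondecreasing and concave. An action is allowed only if the charge covers each of its possible outcomes. Let $\bar e$ be the largest $e_{ij}$. We allow launches below full charge, with charging time $\psi_1$ per visit and $\psi_2$ per level restored.

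**Proposition 3.** *Suppose the instance is symmetric and $K\ge2\bar e$. For every plan there is a plan with the same service rates and blind dispatch that returns vehicles exactly when $k<\bar e$. It multiplies fleet size and driving cost by at most $2+3\bar e/(K-2\bar e+1)$.*

## 6. Conclusion

In the symmetric base model, charge awareness is worth at most a doubling of the fleet, and a charge-oblivious fleet is guaranteed a profit above a margin of one half. Neither number can be improved. These are worst-case statements. Our extremal networks assign the same battery use to trips of very different lengths, and we make no empirical claim.

Three questions remain. For asymmetric networks with fixed $K\ge3$, we place the worst-case multiplier only in $[2,\,2+1/(K-1)]$. We do not know whether 2 is sharp for the class defining $V_2^o$. We also do not know whether Theorem 4 holds for $V^o$.

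## Appendix: Proofs

### A.1. Auxiliary Results

**Tours.** Given a plan, launch vehicles at rates $y_i$ and choose actions at $(i,k)$ in proportion to the plan's rates. Downward induction on $k$ in (1) shows that this reproduces the plan. A plan is therefore a weighted collection of *tours* $D,v_0,\dots,v_\ell,D$ with $\ell\le L$ tasks. Under (R1), every tour has $\ell=L$. Conversely, the expected action counts of any randomized, history-dependent operating rule satisfy the balance equations in (1).

**Stray trips.** Each construction below specifies a stochastic matrix $\bar p$, with arbitrary rows at locations without demand, and a small $\eta>0$. With probability $1-\eta$ a served trip is *regular* and follows $\bar p$. Otherwise it is *stray* and has a uniformly random destination. The resulting $p$ is positive, so it meets the assumptions of Section 2. Plans with equal service rates have equal rates of regular trips on each arc.

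**Remote instances.** A *remote instance* has locations $\mathcal C\cup\{H\}$ and parameters $\zeta\in(0,\frac12)$ and $g\in(0,1)$.

- Travel between $\mathcal C$ and $\{H,D\}$ takes time $\frac12$ in either direction, $t_{HH}=1$, and all other times equal $\zeta$.
- We set $c=gt$, $\psi_1=\zeta$, $\psi_2=0$ and $S=1$.
- We set $\lambda_H=0$ and $\lambda_i\in\{0,1/\zeta\}$ on $\mathcal C$.
- A served trip from $\mathcal C$ to $H$ is an *exit* and has fare $\frac12$.
- Fares within $\mathcal C$ are such that their sum $\rho$ over any tour is at most $\frac12$.

The instance is symmetric and satisfies the strict triangle inequality. The caps $F_i\le1/\zeta$ hold automatically when $T\le1$.

**Lemma 1.** *In a remote instance, let a tour have gross revenue $R$ and duration $\tau$, excluding charging. Then $R\le\tau$, and $\tau$ is at least the number of exits. If the tour ends at level $0$, then $\tau\ge1$ and*

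$$R\le\tau/2+\rho\cdot\mathbf 1\{\text{the last task is an exit}\}.$$

*Proof.* Suppose the tour has $\xi$ maximal stays in $\mathcal C$, has $E\le\xi$ exits, and idles $I$ times at $H$. Then $\tau\ge\xi+I$ and $R=E/2+\rho$. If $\xi=0$, then $R=0$, and a tour ending at level $0$ has $I\ge1$.

Now let $\xi\ge1$. Then $R\le(\xi+1)/2\le\tau$. The displayed bound is immediate if the last task is an exit or if $E\le\xi-1$. Otherwise the final stay in $\mathcal C$ ends with an exit that is followed by another task. That task must be idling at $H$, so $\tau\ge\xi+1\ge2R$. ∎

### A.2. Proofs of Results in Section 3

**Proof of Theorem 1.** For later use, give the blind fleet $K'\ge2$ levels and put $L'=K'-1$. The theorem is the case $K'=K$.

*Step 1: the plan.* Delete the depot legs from each tour of $x$. If $v_\ell\ne v_0$, add an empty move from $v_\ell$ to $v_0$. Let $Z_{ij}$ be the total rate of added moves from $i$ to $j$. It can be computed by propagating (1) separately from each launch location.

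Put $W_{ij}=Z_{ij}+\sum_kw_{ijk}$ and $z_i=F_i+\sum_jW_{ij}$. Every tour is now a closed walk, so also $z_i=\sum_j(F_jp_{ji}+W_{ji})$. Define

$$
f'_{ik}=\frac{F_i}{L'},\quad w'_{ijk}=\frac{W_{ij}}{L'}\quad(1\le k\le L'),\qquad y'_i=s'_{i0}=\frac{z_i}{L'},
$$

with all other rates zero. Both sides of every balance equation at $i$ equal $z_i/L'$. Hence $x'$ is a blind plan with service rates $F$.

*Step 2: driving.* Fix $d\in\{t,c\}$ and a tour of $d$-length $\Lambda$, including its depot legs. Per unit of weight, it contributes to $d(x')$ the length of its closed walk, plus $(d_{Dv}+d_{vD})/L'$ for each task of that walk, where $v$ is the origin of the task.

By the triangle inequality, the closed walk has length at most $\Lambda$, and $d_{Dv}+d_{vD}\le\Lambda$ for every $v$ on the tour. There are at most $\ell+1\le K$ tasks. The contribution is therefore at most $(1+K/L')\Lambda$. If $v_\ell=v_0$, there are only $\ell$ tasks, and it is at most $(1+L/L')\Lambda$.

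Suppose now that $d$ is symmetric and $v_\ell\ne v_0$. Put $a=d_{Dv_0}+d_{v_\ell D}$. The added move has length at most $\min\{a,\Lambda-a\}$. The depot round trips at $v_0$ and $v_\ell$ have total length $2a$. The contribution is thus at most

$$
\Lambda-a+\min\{a,\Lambda-a\}+\frac{2a+(\ell-1)\Lambda}{L'}
=\Lambda-(2a-\Lambda)^++\frac{\ell\Lambda+(2a-\Lambda)}{L'}
\le\Big(1+\frac{L}{L'}\Big)\Lambda .
$$

*Step 3: charging.* The tour contributes $\psi_1+\psi_2(\ell+1)$ to $Q(x)$ and at most $(\ell+1)(\psi_1+\psi_2K')/L'$ to $Q(x')$. The ratio is at most $\max\{K,K'\}/L'\le1+L/L'$. Summing over tours gives all three bounds. ∎

**Proof of Corollary 1.** Apply Theorem 1 to the optimal plan $x$. The plan $x'/\alpha$ is blind and has $T\le S$. It earns at least $R(x)/\alpha-c(x)=V^\star-(1-1/\alpha)V^\star/m$. The zero plan is also blind. ∎

**Proof of Theorem 2(i).** Take a remote instance with $\mathcal C=\{1,2\}$, $g=1-m$, $L=n^3$ and $\eta=\zeta=n^{-4}$, where $n\to\infty$. Both locations in $\mathcal C$ have demand, and

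$$\bar p_{11}=1,\qquad \bar p_{22}=1-1/n,\qquad \bar p_{2H}=1/n.$$

Every trip within $\mathcal C$ has fare $1/(2L)$. Fares exceed costs for large $n$, so $r\ge0$.

*Step 1: the optimum.* Launch to location 1 and serve there while $k>n^2$. Then move to location 2 and serve there. Return on reaching $H$, after a stray trip, or at level $0$. With probability $1-o(1)$ there is no stray trip and the vehicle exits, earning $1-o(1)$. Every such tour takes time $1+o(1)$, including charging. Hence $V^\star\ge1-g-o(1)$.

By Lemma 1, any optimal $x$ satisfies

$$V^\star=R(x)-g\,t(x)\le(1-g)\,t(x)\le1-g.$$

It follows that $t(x)$, $T(x)$ and $R(x)$ tend to 1, while $V^\star$ and the margin tend to $m$.

*Step 2: no early RTD.* Let $x'$ satisfy (R1). The last task of a tour is the one started at level 1. Whatever the location and action, it is an exit with probability at most $2/n$. Lemma 1 gives

$$R(x')\le\big(\tfrac12+\tfrac1n\big)\,t(x'). \tag{2}$$

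If $x'$ has the service rates of $x$, then $R(x')=R(x)$, so $T(x')\ge2-o(1)$. Inequality (2) also gives $V_1^o\le(\frac12+\frac1n-g)^+=(m-\frac12+\frac1n)^+$, which proves both profit claims. ∎

**Proof of Theorem 2(ii).** Take locations $1,\dots,L$, ordered as $D<1<\dots<L$. Let $t_{ij}=c_{ij}=\zeta$ if $i<j$, and $1$ otherwise. A two-leg route that ends below its start contains a leg of length 1, so the strict triangle inequality holds. Set $\bar p_{i,i+1}=1$ and $\lambda_i=1$ for $i<L$, and $\lambda_L=0$. Let $\psi_2=0$ and $\psi_1=\eta=\zeta\to0$.

Launch to location 1 at unit rate, serve until location $L$ is reached or a trip is stray, and return. This plan has $T=1+o(1)$ and serves regular trips at rate $L-1-o(1)$.

Under (R1), a tour performs $L$ tasks on $L$ locations, so some task does not increase the location index. That task takes time 1 and is not a regular trip. The RTD also takes time 1. Each tour thus takes time at least 2 and contains at most $L-1$ regular trips. Equal service rates require $T\ge2-o(1)$. ∎

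**Proof of Theorem 3.** Let $h$ be a large integer. The locations are $a_0,\dots,a_h$ and $b_1,\dots,b_h$. Place $a_j$ and $b_j$ at position $j$, and $D$ at position 0. Time and cost between positions $j$ and $j'$ equal $|j-j'|/(2h)+\zeta$. Regular trips go

$$a_{j-1}\to a_j,\qquad b_j\to a_{j-1}\quad(1\le j\le h),\qquad a_h\to a_h.$$

Set $L=h^2$, $\eta=\zeta=h^{-3}$, $\psi_1=h^{-1/2}$, $\psi_2=0$ and $\lambda_i=L$ for all $i$.

*Step 1: the charge-aware plan.* Launch to $a_0$ at unit rate. Serve $h$ outbound trips and then $L-3h$ trips at $a_h$. For $j=h,\dots,1$, move from $a_j$ to $b_j$ and serve. Return at the end, or immediately after a stray trip.

A stray trip occurs with probability at most $1/h$, and tour durations are bounded. This plan $x$ therefore has $T(x)=1+o(1)$. The rates $o_j$ of regular trips $a_{j-1}\to a_j$ and $n_j$ of regular trips $b_j\to a_{j-1}$ lie in $[1-1/h,1]$. Regular trips $a_h\to a_h$ have rate at least $(1-4/h)L$.

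Let $x'$ satisfy (R3) and have the same service rates, and hence the same regular-trip rates. We may assume $T(x')\le2$. Its total launch rate $Y$ then satisfies $Y\le2/\psi_1=2\sqrt h$. Measure charge as $k/L\in[0,1]$. Let $u_j$ and $v_j$ be the mean charges on arrival, under $x'$, of the trips counted by $o_j$ and $n_j$.

*Step 2: energy balance.* Let $\chi_j$ be the total rate of moves, including launches, from positions below $j$ to positions at least $j$. The reverse rate, including RTD, is the same. Hence $T(x')\ge\frac1h\sum_j\chi_j$.

The net charge carried into positions at least $j$ must cover the trips $a_h\to a_h$. Therefore

$$(\chi_j-o_j)+o_ju_j-n_jv_j\ge1-4/h.$$

Using $o_j,n_j\ge1-1/h$, we get $\chi_j\ge2-(u_j-v_j)-6/h$. Summing over $j$ and using $u_h-v_1\le1$ yields

$$T(x')\ge2-\frac7h-\frac1h\sum_{j=1}^{h-1}(u_j-v_{j+1}). \tag{3}$$

*Step 3: mixing.* Split the arrivals at each location into *streams* by origin and type: launch, empty move, regular trip, or stray trip. Let stream $\sigma$ have rate $M_\sigma$ and mean arrival charge $\mu_\sigma$. At a location $i$ with total arrival rate $A_i>0$ and mean arrival charge $\bar\mu_i$, put

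$$\Delta_i=\sum_{\sigma\text{ into }i}M_\sigma(\mu_\sigma-\bar\mu_i)^2=\sum_{\sigma\text{ into }i}M_\sigma\mu_\sigma^2-A_i\bar\mu_i^2 .$$

Let $z_i$ be the rate at which tasks start at $i$, and let $\theta_i$ be their mean starting charge. By (R3), every stream leaving $i$ has this same mean starting charge, so its mean arrival charge is at most $\theta_i$. Consequently,

$$\sum_\sigma M_\sigma\mu_\sigma^2\le Y+\sum_iz_i\theta_i^2.$$

Whichever vehicles are chosen for RTD, we have $A_i\bar\mu_i\ge z_i\theta_i$. It follows that

$$A_i\bar\mu_i^2\ge z_i^2\theta_i^2/A_i\ge z_i\theta_i^2-(A_i-z_i).$$

The RTD rates $A_i-z_i$ sum to $Y$. Thus $\sum_i\Delta_i\le2Y\le4\sqrt h$.

*Step 4: conclusion.* For $1\le j<h$, the streams with means $u_j$ and $v_{j+1}$ both enter $a_j$, each at rate at least $\frac12$. Hence $\Delta_{a_j}\ge(u_j-v_{j+1})^2/4$. By the Cauchy–Schwarz inequality, the sum in (3) is at most $(16h^{3/2})^{1/2}=4h^{3/4}$. Therefore $T(x')\ge2-7/h-4h^{-1/4}$. ∎

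### A.3. Proofs of Results in Section 4

We use two published results.

- For each fixed $\gamma\in(0,\frac12)$, it is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\gamma}$ from those with independence number at most $n^\gamma$ (Zuckerman 2007).
- A graph with independence number at most $a$ and no clique of size $B+1$ has fewer than $\binom{a+B}{B}\le(a+1)^B$ vertices (Erdős and Szekeres 1935).

**Proof of Theorem 4.** Fix an integer $J>2/\varepsilon$, and put $\delta=1/J$, $B=2J^2$ and $\gamma=1/(4B)$. Given an $n$-vertex graph, let $\Gamma$ be the disjoint union of $n^B$ copies of it. Put $q=n^B\lceil\sqrt n\rceil$. Limits below are as $n\to\infty$; graphs of bounded size can be decided directly.

*Step 1: the instance.* Build a remote instance with $L=2q+1$ and $g=\eta=\zeta=L^{-3}$. The set $\mathcal C$ has one location for each vertex of $\Gamma$, one for each nonempty clique of size at most $B+1$, and a gate $\omega$. A vertex and its singleton clique are different locations. Vertices and the gate have demand, and cliques do not.

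Let $\mathcal S_u$ be the set of clique locations containing vertex $u$, so that $|\mathcal S_u|\le n^B$. A regular trip from $u$ ends uniformly in $\mathcal S_u$. A regular trip from $\omega$ ends at $H$. Trips from $u$ into $\mathcal S_u$ are *paying* and have fare $1/(2q+4)$. Other trips within $\mathcal C$ have $r=0$, and hence fare $g\zeta$.

A paying trip ends at a location without demand, so a tour has $N\le q+1$ paying trips. Since $Lg\zeta\le1/(2q+4)$,

$$\rho\le\frac{N+1}{2q+4}\le\frac12, \tag{4}$$

as a remote instance requires. The instance has polynomial size.

*Step 2: good plans.* Choose vertices $u_1,\dots,u_q$ and put $u_{q+1}=\omega$. Launch to $u_1$, and alternately serve at $u_j$ and move to $u_{j+1}$, ending with service at $\omega$. Without stray trips, this tour has $L$ tasks and earns $1-o(1)$ in time $1+o(1)$. Stray trips occur with probability at most $L^{-2}$, and every tour takes time $O(L)$. The actions taken after a stray trip therefore have a negligible effect.

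With Lemma 1, this gives $1-o(1)\le V^\star\le1$. Driving costs are at most $g$, so all optimal margins tend to 1.

If the input graph has independence number at least $n^{1-\gamma}$, choose $u_1,\dots,u_q$ distinct and independent in $\Gamma$. The sets $\mathcal S_{u_j}$ are then disjoint. The following blind rule carries out the tour: serve at vertices and at $\omega$, move from $\mathcal S_{u_j}$ to $u_{j+1}$, and move from every other location to $\omega$. Hence $V^b\ge1-o(1)$.

For the rest of the proof, suppose the independence number is at most $n^\gamma$.

*Step 3: a packing bound.* Consider a list of vertices of $\Gamma$, with repetitions allowed, such that each clique location belongs to $\mathcal S_u$ for at most $B$ entries $u$. No vertex appears more than $B$ times, and the listed vertices contain no clique of size $B+1$. Applying the Erdős–Szekeres bound in each copy, we find that the list has length at most

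$$N_0=B\,2^Bn^{1/4}\,n^B=o(q).$$

*Step 4: a submartingale.* Fix a blind plan and a launch location. Its dispatch rule defines a time-homogeneous Markov chain; at unused locations, let the vehicle move to $\omega$. Run this chain forever, and let $X_\nu$ be the location after $\nu$ tasks. For $k\ge1$, define

$$\phi_k(i)=\Pr\nolimits_i\big[\text{task $k$ is an exit, and at most $J$ of the first $k$ tasks are exits}\big].$$

On any trajectory at most $J$ of these events occur, so

$$\sum_{k\ge1}\phi_k(i)\le J. \tag{5}$$

For $k\ge2$, dropping the first task gives $\phi_k(i)\le\mathbb E_i\,\phi_{k-1}(X_1)$. Thus $M_\nu=\phi_{L-\nu}(X_\nu)$, for $0\le\nu<L$, is a submartingale with values in $[0,1]$. Because $\mathbb E[M_\nu(M_{\nu+1}-M_\nu)]\ge0$,

$$\sum_{\nu=0}^{L-2}\mathbb E(M_{\nu+1}-M_\nu)^2\le\mathbb EM_{L-1}^2\le1. \tag{6}$$

Let $\mathcal G$ be the event defining $\phi_L$. Given the history through task $\nu$, its probability is at most $M_\nu$. Stopping at the first $\nu$ with $M_\nu<\delta$ gives

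$$\Pr\big[\mathcal G,\ \min\nolimits_\nu M_\nu<\delta\big]\le\delta. \tag{7}$$

*Step 5: well-timed tours have few paying trips.* Call $\nu\le L-2$ *active* if $M_\nu\ge\delta$ and task $\nu+1$ is service at a vertex $u=X_\nu$. Call an active index *risky* if $\phi_{L-\nu-1}(\kappa)<\delta/2$ for some $\kappa\in\mathcal S_u$. Both properties are determined before the destination is drawn.

At a risky index, $M$ falls by more than $\delta/2$ with conditional probability at least $1/(2n^B)$. By (6), the expected number of risky indices is at most $8n^B/\delta^2=o(q)$.

At any other active index, every $\kappa\in\mathcal S_u$ satisfies $\phi_{L-\nu-1}(\kappa)\ge\delta/2$. By (5), a fixed $\kappa$ does so for at most $2J/\delta=B$ indices. Step 3 shows that each trajectory has at most $N_0$ active indices that are not risky.

On $\mathcal G\cap\{\min_\nu M_\nu\ge\delta\}$, every paying trip of the tour starts at an active index. Combining these counts with (4) and (7), we obtain

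$$\mathbb E[\rho\,\mathbf 1_{\mathcal G}]\le\delta/2+o(1),$$

uniformly over blind plans and launch locations.

*Step 6: conclusion.* If the last task is an exit but $\mathcal G$ fails, the tour has more than $J$ exits. Then $\tau>J$, and so $\rho\le\delta\tau/2$. Lemma 1 and $\tau\ge1$ now give

$$\mathbb E R\le\big(\tfrac12+\delta+o(1)\big)\,\mathbb E\tau .$$

Summing over launch locations and using $S=1$ yields $V^b\le\frac12+\varepsilon$ for large $n$. ∎

**Proof of Proposition 1.** Take a 3-CNF formula with $M$ clauses, and put $\beta=1/(10M)$ and $\eta=\beta/100$.

*Step 1: the instance.* The locations without demand are the clauses, the variables, and an endpoint $z_0$. The locations with demand are a start $o$, two locations $z_1$ and $z_2$, an *entry* for each literal occurrence, and an intermediate location for each negative occurrence.

A regular trip from $o$ goes to a uniformly random clause. Regular trips lead from a positive entry directly to its variable, and from a negative entry to its variable through its intermediate location. They also go $z_2\to z_1\to z_0$.

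The following moves are *cheap* and cost 2: from $D$ to $o$, from a clause to the entries of its literals, from a variable to $z_1$ or $z_2$, and from $z_0$ to $D$. All other costs are 3. Every trip has $r=2+\beta$. All travel times, all positive demand rates, $\psi_1$ and $S$ equal 1, and $\psi_2=0$.

*Step 2: profitable tours.* Under (R1), a tour has six tasks and its profit lies in $[-24,14]$. It contains a stray trip with probability at most $6\eta$. Without stray trips it never serves three times in a row, so it has at least two empty tasks.

Call a tour *perfect* if it has no stray trip, has exactly two empty tasks, and these tasks, its launch and its RTD are all cheap. A perfect tour earns $4\beta$. Any other tour without stray trips earns at most $4\beta-1$. Perfect tours run from $o$ through a clause, an entry and a variable to $z_0$. To have exactly six tasks, they must leave the variable for $z_2$ after a positive entry and for $z_1$ after a negative entry.

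*Step 3: the reduction.* Given a satisfying assignment, launch to $o$ at a small rate and serve wherever there is demand. Send each clause to a true literal, true variables to $z_2$, and false variables to $z_1$. Let vehicles at $z_0$ idle. This plan is blind, and all its tours without stray trips are perfect. Its expected profit per tour is at least $4\beta(1-6\eta)-144\eta>0$.

Now suppose the formula is unsatisfiable, and fix a plan satisfying (R1) and (R2). Declare a variable true if its SoC-independent probability of moving to $z_2$ is at least $\frac12$. Some clause is false under this assignment. Whichever of its literals a vehicle selects, the move required at the variable has probability at most $\frac12$. A tour is therefore perfect with probability at most $1-1/(2M)$. Its expected profit is at most $4\beta-1/(2M)+90\eta<0$. Hence $V^o=0$. ∎

### A.4. Proofs of Results in Section 5

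**Proof of Proposition 2.** The upper bound was proved with Theorem 1. For sharpness, put $L'=ML$ and take the instance of Theorem 2(i) with fare $1/(2L')$ within $\mathcal C$. This is a remote instance for both battery sizes. The plan in Step 1 of that proof, scaled to $T=1$, has gross revenue at least $(1+1/M)/2-o(1)$. Inequality (2) holds for every plan with $K'$ levels and no early RTD. Equal service rates therefore require a fleet of at least $1+1/M-o(1)$. ∎

**Proof of Proposition 3.** Close the tours and define $F$ and $W$ as in the proof of Theorem 1. Let $\mathcal A=\{\bar e,\dots,K-\bar e\}$ and $L'=|\mathcal A|=K-2\bar e+1$. Use rates $F_i/L'$ and $W_{ij}/L'$ at each level in $\mathcal A$, where all actions are allowed.

Put $z_{ji}=F_jp_{ji}+W_{ji}$. The arc from $j$ to $i$ delivers rate $z_{ji}/L'$ to each level in $\mathcal A-e_{ji}$. It therefore leaves the top $\min\{e_{ji},L'\}$ levels of $\mathcal A$ unfilled and delivers to equally many levels below $\bar e$. Return the latter vehicles to the depot. Fill each unfilled level $k$ by launches at level $k+e_{Di}\le K$. This balances all states and gives blind dispatch. Each task creates at most $e_{ji}/L'$ depot round trips at its destination.

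Suppose the tasks of an original tour use $E\le K-1$ levels. Since $\mathcal E$ is nondecreasing and subadditive, symmetry implies that the added move uses at most $\min\{\bar e,E\}$ levels. The tour thus creates at most

$$\frac{K-1+\bar e}{L'}\le1+\frac{3\bar e}{L'}$$

depot visits. As in Theorem 1, its closed walk and each depot round trip are no longer than the original tour, in both time and cost. The levels used by the closed walk and the associated launches number at most $2E(1+\bar e/L')$. Driving time, driving cost, setup time and charging time therefore each grow by a factor of at most $2+3\bar e/L'$. ∎
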